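\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Lower bounds for robust confidence intervals\\ for the mean under dependence}

\bigskip

Abstract
\end{center}

Longla and Peligrad used random smoothing to build normal confidence intervals for the mean of a stationary ergodic sequence. Their intervals are of larger order than the standard deviation $\sigma_n$ of the sample mean. We show that this loss can be unavoidable even when the covariances are known. Consider the sequences that are mixing in the sense of ergodic theory, have Gaussian central moments up to an even order $N$, and have a given spectral density. We impose a lower bound on this density, which holds for ARFIMA$(0,d,0)$ with $0\le d<1/2$. Among intervals of a given asymptotic level whose coverage oscillates in the limit by at most $\delta$ for each fixed sequence, the best worst-case length has order $\delta^{-1/N}\sigma_n$ for small $\delta$. Moreover, no estimator has a limit law at the scale $\sigma_n$ for all these sequences. We prove the same for $N$-tuplewise independent sequences of zeros and ones, with the lower bound holding along a subsequence. This extends the known failure of the central limit theorem under $N$-tuplewise independence from the sample mean to every estimator.

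\section{Introduction and results}

Let $(Y_i)_{i\in\mathbb Z}$ be a strictly stationary ergodic sequence with finite variance and unknown mean $\mu$. We observe $Y_1,\dots,Y_n$ and write
\[
\bar Y_n=\frac1n\sum_{i=1}^nY_i,\qquad \sigma_n^2=\mathrm{var}(\bar Y_n).
\]
The ratio $(\bar Y_n-\mu)/\sigma_n$ need not converge in distribution. Longla and Peligrad (2018) restored a normal limit by means of random weights. With the kernel and design that they recommend, the ratio form of their estimator is
\[
\hat m_n=\frac{\sum_{i=1}^nw_iY_i}{\sum_{i=1}^nw_i},\qquad w_i=\exp\Big(-\frac{U_i^2}{2h_n^2}\Big),
\]
where the $U_i$ are i.i.d.\ standard normal and independent of the data. It is asymptotically normal at the scale $(nh_n)^{-1/2}$ if $h_n\to0$, $nh_n\to\infty$ and
\begin{equation}
nh_n\sigma_n^2\to0.\label{LP}
\end{equation}
Condition (\ref{LP}) makes the resulting intervals of larger order than $\sigma_n$. When $\sigma_n$ is known, Chebyshev's inequality gives conservative intervals of length $O(\sigma_n)$; see Rosenthal (2017). One might therefore expect a better estimator, or a resampling scheme, to give asymptotically exact intervals of this length. For a large family of covariances we shall see that none does.

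The impossibility theorems of Bahadur and Savage (1956), Preinerstorfer and P\"otscher (2016) and Kojevnikov and Song (2023) do not decide this question, since they concern uniformity over models with unknown second moments. The closest results for a fixed sequence are the counterexamples to the central limit theorem. Janson (1988) gave pairwise independent ones. Bradley and Pruss (2009) gave stationary ergodic $N$-tuplewise independent ones for every $N$, and Weakley (2012) made them mixing. Bradley (2010) gave a $5$-tuplewise independent one that is a causal function of an i.i.d.\ sequence. These examples concern the sample mean, whereas we must rule out every statistic.

A \emph{confidence interval} $I_n$ has endpoints that are measurable functions of $Y_1,\dots,Y_n$ and of an independent auxiliary variable with a fixed law. Its length is $|I_n|$. We say that $(I_n)$ has \emph{oscillation at most $\delta$} on a class of sequences if, for each fixed member,
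\[
\limsup_{n\to\infty}P(\mu\in I_n)-\liminf_{n\to\infty}P(\mu\in I_n)\le\delta .
\]
It has \emph{level} $1-\alpha$ if the lower limit is always at least $1-\alpha$. It is \emph{exact} if $P(\mu\in I_n)\to1-\alpha$ for each member. No uniformity over the class is required. The word \emph{mixing} is used in the sense of ergodic theory.

Fix an even integer $N\ge2$ and a nonzero spectral density $f$, normalized by $\mathrm{cov}(Y_0,Y_k)=\int_{-\pi}^{\pi}e^{ikx}f(x)dx$. It determines $\sigma_n$, and $\sigma_n\to0$. We assume that, for some $c_0\in(0,1]$,
\begin{equation}
f(x)\ge c_0\,\frac{n\sigma_n^2}{1+n^2x^2}\qquad\text{for all }n\ge1\text{ and almost all }|x|\le\pi.\label{F}
\end{equation}
Section 5 verifies this for the usual short and long memory spectra. Let $G$ be the centered Gaussian sequence with spectral density $f$. Denote by $\mathcal M_N(f)$ the class of stationary mixing sequences, with arbitrary mean, whose joint central moments of orders up to $N$ are those of $G$. Thus $\mathcal M_2(f)$ consists of all mixing sequences with spectral density $f$. The intervals may depend on $f$ and $N$.

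\begin{theorem}\label{T1}
Assume (\ref{F}), and let $(I_n)$ have oscillation at most $\delta\ge0$ on $\mathcal M_N(f)$. Then there is a member of $\mathcal M_N(f)$ such that, for every $T\ge1$,
\[
\liminf_{n\to\infty}P(|I_n|>T\sigma_n)\ge\liminf_{n\to\infty}P(\mu\in I_n)-C(\delta T^N)^{1/(3N+1)},
\]
where $C$ depends only on $N$ and $c_0$. One member can be chosen to serve countably many such sequences $(I_n)$.
\end{theorem}

The case $\delta=0$ shows that the analogue of (\ref{LP}) is necessary for every estimator and every limit law.

\begin{corollary}\label{C1}
Assume (\ref{F}). Let $\hat\mu_n$ and $\hat s_n>0$ be statistics, possibly randomized. Suppose that $(\hat\mu_n-\mu)/\hat s_n$ converges in distribution for every member of $\mathcal M_N(f)$, to a limit that may depend on the member. Then $\hat s_n/\sigma_n\to\infty$ in probability for some member.
\end{corollary}

Theorem \ref{T1} is sharp both for $\delta=0$ and as $\delta\to0$.

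\begin{corollary}\label{C2}
Assume (\ref{F}) and let $0<\alpha<1$.

(i) Let $l_n>0$. Exact intervals on $\mathcal M_N(f)$ with $|I_n|=O_P(l_n)$ for each member exist if and only if $l_n/\sigma_n\to\infty$.

(ii) There are positive constants $c_1,c_2,\delta_0$, depending only on $N,c_0,\alpha$, such that for $0<\delta\le\delta_0$
\[
c_1\delta^{-1/N}\le\inf_{(I_n)}\ \sup_{\mathcal M_N(f)}\ \limsup_{n\to\infty}\frac{E|I_n|}{\sigma_n}\le c_2\delta^{-1/N}.
\]
The infimum is over intervals of level $1-\alpha$ and oscillation at most $\delta$.

Intervals centered at $\hat m_n$ attain (i) if $l_n\to0$, and attain the upper bound in (ii) in the long memory case $n\sigma_n^2\to\infty$.
\end{corollary}

The obstruction persists when the moment conditions are replaced by independence. Let $\mathcal B_N$ be the class of stationary mixing sequences of zeros and ones, with $0<\mu<1$, in which every $N$ distinct terms are independent.

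\begin{theorem}\label{T2}
Let $(I_n)$ have oscillation at most $\delta\ge0$ on $\mathcal B_N$. Then there is a member of $\mathcal B_N$, which is a stationary coding of an i.i.d.\ sequence, such that for every $T\ge1$,
\[
\limsup_{n\to\infty}P(\sqrt n\,|I_n|>T)\ge\liminf_{n\to\infty}P(\mu\in I_n)-C(\delta T^N)^{1/(3N+1)},
\]
where $C$ depends only on $N$.
\end{theorem}

\begin{corollary}\label{C3}
For every sequence of estimators $\hat\mu_n$, possibly randomized, there is a member of $\mathcal B_N$ for which $\sqrt n(\hat\mu_n-\mu)$ does not converge in distribution. Also, Corollary \ref{C2}(ii) holds for $\mathcal B_N$, with $n^{-1/2}$ in place of $\sigma_n$.
\end{corollary}

The idea of both proofs is to hide in a given sequence long plateaus of height $t\sigma_n$, with frequency of order $t^{-N}$, without changing any moment of order up to $N$. Inside a plateau the sample looks as if the mean had moved. The coverage can be insensitive to these plateaus only if the interval also covers false values at distance $t\sigma_n$.

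Sections 2 and 3 contain the proofs of the theorems. Section 4 gives the matching upper bounds and proves the corollaries. Examples and remarks follow in Sections 5 and 6.

\section{Proof of Theorem \ref{T1}}

We start with two lemmas. The first is a form of the classical argument of Osgood and Baire. For other uses of category in inference for ergodic sequences see Loh (2024).

\begin{lemma}\label{Baire}
Let $\pi_n:\Omega\to[0,1]$ be continuous functions on a nonempty completely metrizable space, with $\limsup\pi_n-\liminf\pi_n\le\delta$ everywhere. Then every $x$ in a dense $G_\delta$ set has the following property, where $a=\liminf\pi_n(x)$. For each $\delta'>\delta$ there are $n_0$ and a neighborhood $\mathcal U$ of $x$ such that
\begin{equation}
|\pi_n(y)-a|\le3\delta'\qquad\text{for all }y\in\mathcal U,\ n\ge n_0.\label{unif}
\end{equation}
\end{lemma}

\textbf{Proof.} The closed sets $F_m=\{|\pi_n-\pi_k|\le\delta'\text{ for all }n,k\ge m\}$ cover $\Omega$, so the union of their interiors is open and dense. If $x$ is interior to $F_m$, take $n_0=m$ and a neighborhood $\mathcal U\subset F_m$ on which $|\pi_m-\pi_m(x)|\le\delta'$. Since $|\pi_m(x)-a|\le\delta'$, we get (\ref{unif}). Now intersect these open dense sets over $\delta'=\delta+1/j$. $\square$

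\medskip

The second lemma uses moment matching, a device familiar from Lepski, Nemirovski and Spokoiny (1999) and, for limited independence, from Benjamini, Gurel-Gurevich and Peled (2012). Let $\mathcal N_L$ be the set of finitely supported probability measures on $[-L,L]$ whose first $N$ moments are standard normal. Write $[x]$ for the unit mass at $x$. Let $\nu_0=\sum_{i=0}^Nq_i[x_i]$ be the Gauss quadrature for the standard normal law with $N+1$ nodes, and put $L_N=1+\max|x_i|$. All $q_i$ are positive, and $\nu_0\in\mathcal N_{L_N}$.

\begin{lemma}\label{flat}
Let $A,K,T\ge1$ and $L=L_NAK^2T$. Suppose that $\psi:[-L,L]\to[0,1]$ satisfies $|\int\psi\,d\nu-a|\le\eta$ for all $\nu\in\mathcal N_L$. Then
\[
|\psi(s)-a|\le C(K^{-1}+\eta K^{2N}T^N)\qquad\text{for }|s|\le AKT,
\]
where $C$ depends only on $N$ and $A$.
\end{lemma}

\textbf{Proof.} Let $p_0,\dots,p_N$ and $r_0,\dots,r_N$ be the Lagrange basis polynomials for the nodes $x_i$ and for the nodes $j/N$, respectively. For $|s|\le L$ the signed measure
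\[
w=[s]-\sum_{j=0}^Nr_j(s/L)\,[jL/N]
\]
annihilates polynomials of degree at most $N$, and its total variation is bounded in terms of $N$. Its positive and negative parts therefore satisfy $\int p_i\,dw^+=\int p_i\,dw^-=:m_i$, with $|m_i|\le CL^N$. If $\rho=cL^{-N}$ and $c=c(N)>0$ is small, the measures
\[
\nu^\pm=\nu_0+\rho\Big(w^\pm-\sum_im_i[x_i]\Big)
\]
are nonnegative. The term in parentheses annihilates every $p_i$, so $\nu^\pm\in\mathcal N_L$. Since $\nu^+-\nu^-=\rho w$, we get $|\int\psi\,dw|\le2\eta/\rho$. Also $|r_j(s/L)-r_j(0)|\le C|s|/L$. Hence
\[
|\psi(s)-\psi(0)|\le C(\eta L^N+|s|/L),\qquad|s|\le L.
\]
Integration against $\nu_0$ gives $|\psi(0)-a|\le\eta+C(\eta L^N+L_N/L)$. Adding the two bounds proves the lemma. $\square$

\medskip

\textbf{Step 1. A complete space of models.} For stationary sequences with finite variance, let $\bar d(X,X')$ be the infimum of $\|X_0-X_0'\|_2$ over jointly stationary couplings (Gray, Neuhoff and Shields, 1975). This is a metric on laws, and convergence in it implies weak convergence. It is complete: glue the couplings of a rapidly Cauchy sequence into one stationary array by conditional independence, and pass to the limit in $L_2$. Mixing laws form a closed set, as one sees by testing with bounded Lipschitz functions of finitely many coordinates.

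Let $\mathcal E$ be the set of laws of centered members of $\mathcal M_N(f)$. It contains the law of $G$. Since $EX_0^N$ is lower semicontinuous, $\{EX_0^N=EG_0^N\}$ is a $G_\delta$ set. Along a sequence converging within this set, $X_0^N$ is uniformly integrable, so all joint moments of order at most $N$ converge. Thus $\mathcal E$ is a relatively closed subset of a $G_\delta$ set, and is completely metrizable.

For $X\in\mathcal E$ let $P_{\mu,X}$ denote probability when the data are
\[
Y_k=\mu+(G_k+X_k)/\sqrt2,
\]
with $G$ independent of $X$. This sequence belongs to $\mathcal M_N(f)$. The vector $(G_1,\dots,G_n)$ has a bounded continuous density. By Scheff\'e's lemma, the law of $(Y_1,\dots,Y_n)$ is therefore continuous in total variation as a function of $(\mu,X)$.

Let $D$ be the countable set of all atoms of the endpoints of all the $I_n$, computed for i.i.d.\ standard normal data. By absolute continuity, the endpoints have no atoms outside $D$ under any $P_{\mu,X}$. It follows that
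\[
\pi_n(\mu,X)=P_{\mu,X}(\mu\in I_n)
\]
is continuous on the completely metrizable space $\Omega=(\mathbb R\setminus D)\times\mathcal E$.

Fix a point $(\mu_0,X)$ given by Lemma \ref{Baire}, and put $a=\liminf\pi_n(\mu_0,X)$. We shall prove the theorem for $P_{\mu_0,X}$. For countably many sequences of intervals, take the union of the sets $D$ and intersect the dense $G_\delta$ sets.

\medskip

\textbf{Step 2. Inserting plateaus without changing the moments.} Fix integers $K\ge2$ and $n\ge1$. Put $\tau=\sigma_n\sqrt{c_0/3}\,/K$ and define the trapezoids
\[
g_r(k)=\tau\max\Big\{0,\ \min\Big(1,\ \frac{k-r}n,\ K+2-\frac{k-r}n\Big)\Big\},\qquad r,k\in\mathbb Z.
\]
Let $\mathcal R\subset\mathbb Z$ be a stationary renewal set whose gaps are $(K+3)n$ and $(K+3)n+1$, with probability $1/2$ each. It is mixing. The window $\{1,\dots,n\}$ meets the support of at most one $g_r$ with $r\in\mathcal R$. One of these trapezoids equals $\tau$ on the whole window if $\mathcal R$ meets $[-Kn,1-n]$, and this has probability
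\begin{equation}
\frac{(K-1)n+2}{(K+3)n+1/2}\ge1-\frac4K.\label{plateau}
\end{equation}

Let $H$ be the closed real linear span of the $X_k$ in $L_2$. On finite linear combinations the $L_N$ norm is a fixed multiple of the $L_2$ norm. Hence every element of $H$ has the first $N$ moments of a centered normal variable.

For a finitely supported real sequence $u$, put $\hat u(x)=\sum_ku(k)e^{ikx}$. Under the spectral isometry $X_k\leftrightarrow e^{ikx}$, the function $\hat u/(2\pi f)$ corresponds to an element $\beta(u)\in H$ with $E\beta(u)X_k=u(k)$ for all $k$. By (\ref{F}), Parseval's identity and $|x|\le\frac\pi2|1-e^{ix}|$,
\[
\|\beta(u)\|_2^2=\frac1{4\pi^2}\int_{-\pi}^\pi\frac{|\hat u|^2}f\le\frac1{c_0\sigma_n^2}\Big(\frac1n\sum_ku(k)^2+n\sum_k(u(k+1)-u(k))^2\Big).
\]
For $u=g_r$ the expression in parentheses is at most $(K+4)\tau^2\le3K\tau^2$. Put $\beta_r=\beta(g_r)$. As the supports are separated, for finitely supported coefficients $(y_r)$ we get
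\[
\Big\|\sum_{r\in\mathcal R}y_r\beta_r\Big\|_2^2\le\frac1K\sum_{r\in\mathcal R}y_r^2 .
\]
For each realization of $\mathcal R$, the formula $\Gamma V=\sum_{r\in\mathcal R}E(V\beta_r)\beta_r$ thus defines a self-adjoint operator on $H$ with $0\le\Gamma\le1/K$. Put
\[
V_r=(1+\sqrt{1-\Gamma})^{-1}\beta_r,\qquad\text{so that}\qquad\|V_r\|_2\le\|\beta_r\|_2\le K^{-1/2}.
\]
Since $1-\sqrt{1-\Gamma}=(1+\sqrt{1-\Gamma})^{-1}\Gamma$ and $\Gamma X_k=\sum_{r\in\mathcal R}g_r(k)\beta_r$, we have
\[
\sqrt{1-\Gamma}\,X_k=X_k-\sum_{r\in\mathcal R}g_r(k)V_r .
\]

Let $\nu\in\mathcal N_L$ for some $L$, and let $(\xi_r)_{r\in\mathbb Z}$ be i.i.d.\ with law $\nu$. Take $X$, $G$, $\mathcal R$ and $\xi$ independent, and define
\begin{equation}
X_k^\nu=\sqrt{1-\Gamma}\,X_k+\sum_{r\in\mathcal R}g_r(k)\xi_r=X_k+\sum_{r\in\mathcal R}g_r(k)(\xi_r-V_r).\label{pert}
\end{equation}
We claim that $X^\nu\in\mathcal E$. Given $\mathcal R$, the covariance of $X_j^\nu$ and $X_k^\nu$ is
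\[
E[X_j(1-\Gamma)X_k]+\sum_{r\in\mathcal R}g_r(j)g_r(k)=EX_jX_k .
\]
Still given $\mathcal R$, each finite linear combination of the $X_k^\nu$ is a sum of independent variables with centered normal moments up to order $N$, so it has such moments too. By polarization, the joint moments of $X^\nu$ up to order $N$ are those of $G$.

The power series of the square root shows that $\mathcal R\mapsto\sqrt{1-\Gamma}\,X_0$ is a bounded measurable map into $H$. It therefore has a version jointly measurable in $(X,\mathcal R)$, and so do the $V_r$. The construction commutes with the shift. Hence $X^\nu$ is a stationary function of the mixing process $(X,\mathcal R,\xi)$, which proves the claim. Finally, (\ref{pert}) gives
\begin{equation}
\bar d(X,X^\nu)\le2\tau\le\sigma_n.\label{close}
\end{equation}

\textbf{Step 3. The intervals cover false values.} Fix $\delta'>\delta$, $K\ge2$ and $T\ge1$. Put $A=\sqrt{6/c_0}$ and $L=L_NAK^2T$. Let $\mu=\mu_0+t\sigma_n\notin D$, with $|t|\le T$. By (\ref{unif}) and (\ref{close}), for all large $n$, simultaneously for all such $t$ and all $\nu\in\mathcal N_L$,
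\begin{equation}
|\pi_n(\mu,X^\nu)-a|\le3\delta'.\label{allnu}
\end{equation}
Let $X^{[s]}$ be given by (\ref{pert}) with every $\xi_r$ replaced by the number $s$. Let $\psi(s)$ be the probability that $\mu\in I_n$ for the data $\mu+(G+X^{[s]})/\sqrt2$. The window involves at most one $\xi_r$, so
\[
\pi_n(\mu,X^\nu)=\int\psi\,d\nu .
\]
By (\ref{allnu}), Lemma \ref{flat} applies to $\psi$ with $\eta=3\delta'$.

On the event in (\ref{plateau}) we have $X_k^{[s]}=X_k+\tau s-g_r(k)V_r$ throughout the window, for one $r\in\mathcal R$. By the Cameron--Martin formula, the laws of $G$ and $G-vg_r$ are at total variation distance at most $|v|\,\|\beta_r\|_2$. Conditioning on $(X,\mathcal R)$, we see that deleting the term $g_r(k)V_r$ changes probabilities by at most $1/K$. Therefore
\[
\big|\psi(s)-P_{\mu+\tau s/\sqrt2,\,X}(\mu\in I_n)\big|\le5/K\qquad\text{for every }s.
\]
For $s=-AKt$ we have $\mu+\tau s/\sqrt2=\mu_0$. Lemma \ref{flat} now gives
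\begin{equation}
\big|P_{\mu_0,X}(\mu_0+t\sigma_n\in I_n)-a\big|\le C(K^{-1}+\delta'K^{2N}T^N)\label{false}
\end{equation}
for all large $n$ and all $|t|\le T$ with $\mu_0+t\sigma_n\notin D$.

\medskip

\textbf{Step 4. The length.} By Fubini's theorem,
\begin{equation}
\frac1{2KT}\int_{-KT}^{KT}P(\mu_0+t\sigma_n\in I_n)\,dt\le P(|I_n|>T\sigma_n)+\frac1{2K}.\label{Fub}
\end{equation}
Apply (\ref{false}) with $KT$ in place of $T$, and then let $\delta'\downarrow\delta$. We obtain
\[
\liminf_{n\to\infty}P_{\mu_0,X}(|I_n|>T\sigma_n)\ge a-C(K^{-1}+\delta K^{3N}T^N).
\]
If $\delta=0$, let $K\to\infty$. Otherwise take $K=\lfloor(\delta T^N)^{-1/(3N+1)}\rfloor$. If this number is less than $2$, the assertion is trivial for $C\ge2$. $\square$

\section{Proof of Theorem \ref{T2}}

A binary sequence cannot be translated. We shall reweight long blocks by a function of their sum, and then repair the independence with the next lemma. For $\mu=1/2$ the lemma is due to O'Donnell and Zhao (2018), and we follow their duality argument. Write $B_\mu$ for the product Bernoulli law, $R(\phi)=\int\phi\,dR$, and $d_{TV}$ for total variation distance.

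\begin{lemma}\label{repair}
Let $1/3\le\mu\le2/3$ and let $R$ be a law on $\{0,1\}^\ell$. There is an $N$-tuplewise independent law $R'$, with all means equal to $\mu$, such that
\[
d_{TV}(R,R')^2\le C_N\sum_{1\le|J|\le N}\Big[R\Big(\prod_{i\in J}(y_i-\mu)\Big)\Big]^2 .
\]
\end{lemma}

\textbf{Proof.} By the minimax theorem, the least distance is $R(\phi)-\max_{R'}R'(\phi)$ for some function $0\le\phi\le1$. By linear programming duality, this maximum equals $B_\mu(p)$ for some polynomial $p\ge\phi$ of degree at most $N$. Thus $\|p\|_{L_1(B_\mu)}\le1$. For polynomials of degree at most $N$, hypercontractivity gives $\|p\|_{L_2(B_\mu)}\le C_N\|p\|_{L_1(B_\mu)}$, uniformly in $\ell$ and in our range of $\mu$ (O'Donnell, 2014, Chapter 10). The distance is at most $R(p)-B_\mu(p)$. Expand $p$ in the orthogonal basis $\prod_{i\in J}(y_i-\mu)$ and apply the Cauchy--Schwarz inequality. $\square$

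\medskip

\textbf{Step 1. Reduction to independent blocks.} A \emph{B-process} is a stationary coding of an i.i.d.\ sequence. Let $\mathsf h$ denote entropy rate and $\mathsf H$ Shannon entropy. We use the following facts for binary sequences (Ornstein, 1974; Shields, 1996, Chapter IV). B-processes are mixing, form a $\bar d$-closed set, and include functions of mixing finite Markov chains. They are also finitely determined: given a $\bar d$-ball around a B-process $P_*$, there are a weakly open set $\mathcal V\ni P_*$ and $h_*<\mathsf h(P_*)$ such that every ergodic $Q\in\mathcal V$ with $\mathsf h(Q)>h_*$ lies in the ball.

Let $D$ be the set of atoms of the endpoints of the $I_n$ under fair coin tossing. Let $\Omega$ be the set of laws of B-processes in $\mathcal B_N$ with mean $\mu(P)\in(1/3,2/3)\setminus D$. In the $\bar d$ topology it is nonempty and completely metrizable, and $\pi_n(P)=P(\mu(P)\in I_n)$ is continuous on it. Fix $\delta'>\delta$ and a point $P_*$ given by Lemma \ref{Baire}. Choose an arbitrarily small ball $\mathcal U$ around $P_*$ on which (\ref{unif}) holds, and the corresponding $\mathcal V$ and $h_*$.

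For a law $\lambda$ on $\{0,1\}^m$, let $\langle\lambda\rangle$ be the stationary law obtained by concatenating independent $\lambda$-blocks and shifting uniformly modulo $m$. Call $\lambda$ \emph{admissible} if it is $N$-tuplewise independent with a common mean $\mu\in(1/3,2/3)\setminus D$, and if $\langle\lambda\rangle\in\mathcal V$ and $\mathsf H(\lambda)>mh_*$.

For admissible $\lambda$, insert after each block, independently with probability $\theta$, one independent Bernoulli$(\mu)$ digit. Denote the resulting stationary law by $\langle\lambda\rangle_\theta$. It is $N$-tuplewise independent, it is a function of a mixing finite Markov chain, and its entropy rate is at least $\mathsf H(\lambda)/(m+\theta)$. It tends weakly to $\langle\lambda\rangle$ as $\theta\to0$. Hence $\langle\lambda\rangle_\theta\in\mathcal U$ for small $\theta$, and in the limit
\begin{equation}
|\langle\lambda\rangle(\mu\in I_n)-a|\le3\delta'\qquad\text{for all admissible }\lambda\text{ and all }n\ge n_0.\label{adm}
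\end{equation}
The $m$-dimensional marginal of $P_*$ is admissible for large $m$. From now on $\lambda$ is one such marginal, and $\mu_0$ is its mean.

\medskip

\textbf{Step 2. Reweighting.} Fix an integer $K\ge2$ and $T\ge1$. Put
\[
L=3L_NK^2T,\quad\varepsilon=K^{-1/2},\quad q=\lceil n/m\rceil,\quad M=Kq,\quad\ell=mM,\quad v=\mu_0(1-\mu_0).
\]
Let $\mu=\mu_0+t/\sqrt n\notin D$ with $|t|\le T$, and put $b=t\sqrt{\ell/(nv)}$. For large $n$ we have $|b|\le3T\sqrt K$. All estimates below refer to $n\to\infty$ and are uniform in $t$, in $|s|\le L$ and in $\nu\in\mathcal N_L$. The implied constants may depend on $\lambda,N,K,T$.

Divide $\{1,\dots,\ell\}$ into $M$ consecutive \emph{cells} of length $m$, and set
\[
\chi_i=\frac{y_i-\mu_0}{\sqrt v},\qquad\tilde\chi_i=\frac{y_i-\mu}{\sqrt v}=\chi_i-\frac b{\sqrt\ell},\qquad Z=\frac1{\sqrt\ell}\sum_{i=1}^\ell\chi_i .
\]
Write $\chi_J$ and $\tilde\chi_J$ for the products over $i\in J$. Under $\lambda^{\otimes M}$ the variable $Z$ is asymptotically standard normal. Let $p_s$ be the density of the normal law with mean $b+\varepsilon s$ and variance $1-\varepsilon^2$ with respect to the standard normal law. The functions $p_s$ are uniformly bounded and uniformly Lipschitz. A Gaussian integration gives
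\begin{equation}
p_s(z)=E\exp(uz-u^2/2),\qquad u=b+\varepsilon(s+\mathrm i\zeta),\label{rep}
\end{equation}
where $\zeta$ is standard normal. Define probability measures
\[
R_s=c_s^{-1}p_s(Z)\,\lambda^{\otimes M},\qquad R_\nu=\int R_s\,\nu(ds).
\]
The normalizing constants satisfy $c_s=1+o(1)$. We claim that there is an $N$-tuplewise independent law $R'_\nu$ with means $\mu$ and
\begin{equation}
d_{TV}(R_\nu,R'_\nu)=o(1).\label{claim}
\end{equation}

First let $J$ lie in one cell, with $1\le|J|\le N$. Let $S$ be the sum of the $\chi_i$ over that cell, and put $\kappa_J=\lambda(S\chi_J)$. By $N$-tuplewise independence, $\kappa_J=1$ if $|J|=1$, and $\kappa_J=0$ if $1<|J|<N$. For bounded $\mathrm{Re}\,u$, Taylor's formula gives
\[
\sqrt\ell\;\lambda\big(e^{uS/\sqrt\ell}\tilde\chi_J\big)=u\kappa_J-b\mathbf 1_{\{|J|=1\}}+O\big((1+|u|)^2/\sqrt\ell\big).
\]
Now let $J$, with $1\le|J|\le N$, meet exactly $j$ cells, in the sets $J_1,\dots,J_j$. The integral of $e^{uZ}\tilde\chi_J$ factors over the cells. The cells missing $J$ contribute $[\lambda(e^{uS/\sqrt\ell})]^{M-j}$, which is bounded and tends to $e^{u^2/2}$ locally uniformly in $u$. In (\ref{rep}) we have $|e^{-u^2/2}|\le e^{\zeta^2/4}$. Dominated convergence thus yields, uniformly in $J$,
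\[
\ell^{j/2}R_\nu(\tilde\chi_J)=\int E\prod_{k=1}^j\big(u\kappa_{J_k}-b\mathbf 1_{\{|J_k|=1\}}\big)\,\nu(ds)+o(1).
\]
If all the $J_k$ are singletons, the main term is $\varepsilon^j\int E(s+\mathrm i\zeta)^j\nu(ds)$. This vanishes, because we may replace $\nu$ by the standard normal law, and then $s+\mathrm i\zeta$ is rotation invariant. The main term also vanishes if $1<|J_k|<N$ for some $k$. The only remaining case is that $J$ consists of $N$ points of one cell, and then the main term is $b\kappa_J$.

To cancel these remaining terms, let $\lambda'$ be the law on one cell with density
\[
1-\ell^{-1/4}\,b\sum_{|J|=N}\kappa_J\tilde\chi_J
\]
with respect to $B_\mu$. This density is positive for large $n$. Under $\lambda'^{\otimes M}$, the mean of $\tilde\chi_J$ is $-\ell^{-1/4}(b\kappa_J+o(1))$ if $J$ consists of $N$ points of one cell, and is zero for all other $J$ with $1\le|J|\le N$. Hence, under
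\[
(1-\ell^{-1/4})R_\nu+\ell^{-1/4}\lambda'^{\otimes M},
\]
the mean of $\tilde\chi_J$ is $o(\ell^{-j/2})$ whenever $1\le|J|\le N$ and $J$ meets $j$ cells. There are $O(\ell^j)$ such sets, so Lemma \ref{repair} proves (\ref{claim}).

\medskip

\textbf{Step 3. Admissibility.} Let $R^0$ be the marginal of $R'_{\nu_0}$ on its first $q$ cells. We show that $R'_\nu\otimes R^0$ is admissible for large $n$. It is $N$-tuplewise independent with means $\mu$.

Since $p_s$ is Lipschitz, the $R_\nu$-marginal of any fixed number of cells has density $1+O(\ell^{-1/2})$ with respect to the corresponding power of $\lambda$. Together with (\ref{claim}), this shows that $\langle R'_\nu\otimes R^0\rangle$ tends weakly to $\langle\lambda\rangle\in\mathcal V$.

Next, $R_\nu\le C'\lambda^{\otimes M}$ for a constant $C'$. Writing $y^{(k)}$ for the content of the $k$th cell, we get
\[
\mathsf H(R_\nu)\ge-\log C'-\sum_{k=1}^MR_\nu\big(\log\lambda(y^{(k)})\big)=M\mathsf H(\lambda)+o(n).
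\]
The same argument applies to the marginal on $q$ cells. By Fano's inequality, a change of $o(1)$ in total variation changes these entropies by $o(n)$. So the entropy per digit of $R'_\nu\otimes R^0$ is at least $\mathsf H(\lambda)/m-o(1)$, which exceeds $h_*$ for large $n$.

\medskip

\textbf{Step 4. Conclusion.} Put $\psi(s)=\langle R_s\otimes R^0\rangle(\mu\in I_n)$. The $R^0$-blocks have length at least $n$, so the window meets at most one block of length $\ell$. By (\ref{claim}),
\[
\int\psi\,d\nu=\langle R'_\nu\otimes R^0\rangle(\mu\in I_n)+o(1).
\]
By (\ref{adm}), Lemma \ref{flat} applies for large $n$, with $A=3$ and $\eta=4\delta'$.

Take $s=-b/\varepsilon$, so that $|s|\le3KT$. Then $p_s\le(1-\varepsilon^2)^{-1/2}$, whence $d_{TV}(R_s,\lambda^{\otimes M})\le1/K+o(1)$. The window lies inside a block of length $\ell$ with probability at least $1-2/K$. Using the same shift modulo $m$ for both processes, we obtain
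\[
|\psi(s)-\langle\lambda\rangle(\mu\in I_n)|\le3/K+o(1).
\]
Thus (\ref{false}) holds for $\langle\lambda\rangle$, with $n^{-1/2}$ in place of $\sigma_n$ and with $C$ depending only on $N$.

Apply this with $KT$ in place of $T$ and use (\ref{Fub}). Then fix any large $n$ and take $\theta$ small. After enlarging $C$, the law $P=\langle\lambda\rangle_\theta\in\mathcal U$ satisfies
\begin{equation}
P(\sqrt n\,|I_n|>T)>\pi_n(P)-C(K^{-1}+\delta'K^{3N}T^N).\label{open}
\end{equation}
For integers $K\ge2$ and $T,j\ge1$, consider the set of $P\in\Omega$ that satisfy (\ref{open}) with $\delta'=\delta+1/j$ for some $n\ge j$. It is open. It is dense, because the points $P_*$ are dense and $\mathcal U$ was arbitrarily small. By Baire's theorem, some $P$ belongs to all these sets. For this $P$, let $j\to\infty$, round $T$ up to an integer, and choose $K$ as at the end of Section 2. $\square$

\section{Bandwidth selection and sharpness}

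Random smoothing acts like the addition of a normal variable to $\bar Y_n$. To match the lower bounds, we choose the bandwidth at the boundary of (\ref{LP}) and include the variance of $\bar Y_n$ in the width. Below, $\Phi$ is the standard normal distribution function and $\Phi(z_{\alpha/2})=1-\alpha/2$.

\begin{proposition}\label{upper}
Let $(Y_i)$ be stationary and ergodic, with the joint central moments of $G$ up to order $N$. Let $\Lambda_n\ge1$. Let $\tilde\mu_n$ be either $\bar Y_n+\Lambda_n\sigma_n\zeta$, with $\zeta$ an independent standard normal variable, or $\hat m_n$ with
\[
h_n=\frac{\sigma_1^2}{\sqrt2\,n\Lambda_n^2\sigma_n^2}.
\]
In the second case assume that $h_n\to0$ and $nh_n\to\infty$. Then
\[
\Big|P\Big(|\tilde\mu_n-\mu|\le z_{\alpha/2}\,\sigma_n\sqrt{1+\Lambda_n^2}\Big)-(1-\alpha)\Big|\le C_N\Lambda_n^{-N}+o(1).
\]
For the first estimator the same holds on $\mathcal B_N$, with $\sigma_n$ replaced throughout by $\hat\sigma_n=(\bar Y_n(1-\bar Y_n)/n)^{1/2}$.
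\end{proposition}

\textbf{Proof.} We use the quenched limit theorem in Section 2 of Longla and Peligrad (2018), which requires ergodicity, finite variance, $h_n\to0$ and $nh_n\to\infty$. For our weights it says that, for almost every realization of $(Y_i)$, the variable $(nh_n)^{-1/2}\sum_{i\le n}(w_i-Ew_i)(Y_i-\mu)$ is asymptotically centered normal with variance $\sigma_1^2/\sqrt2$. Now
\[
\hat m_n-\bar Y_n=\frac{\sum(w_i-Ew_i)(Y_i-\mu)-(\bar Y_n-\mu)\sum(w_i-Ew_i)}{\sum w_i}.
\]
Here $\sum w_i/(nh_n)\to1$ in probability, $\sum(w_i-Ew_i)=O_P(\sqrt{nh_n})$, and $\bar Y_n\to\mu$ almost surely. So, for both estimators, the conditional distribution function of $(\tilde\mu_n-\bar Y_n)/(\Lambda_n\sigma_n)$ tends to $\Phi$ uniformly, almost surely.

Put $W_n=(\bar Y_n-\mu)/\sigma_n$ and $k_n=z_{\alpha/2}(1+\Lambda_n^{-2})^{1/2}$. The coverage probability is
\[
E\Psi_n(W_n/\Lambda_n)+o(1),\qquad\Psi_n(x)=\Phi(k_n-x)-\Phi(-k_n-x).
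\]
The expectation would equal $1-\alpha$ if $W_n$ were standard normal. The first $N$ moments of $W_n$ are standard normal, and $|\Psi_n^{(N)}|\le2\sup|\Phi^{(N)}|$. Taylor's formula with remainder of order $N$ gives the bound.

On $\mathcal B_N$, the first $N$ moments of $W_n$ are those of a standardized binomial variable, so they tend to the normal ones. Since also $\hat\sigma_n/\sigma_n\to1$ almost surely, the same argument applies. $\square$

\medskip

\textbf{Proof of Corollary \ref{C1}.} Let $\mathsf e$ be an independent standard exponential variable. For $j\ge1$, consider the intervals with endpoints $\hat\mu_n\pm j\mathsf e\hat s_n$. If $W$ has the limit law, their coverage tends to $Ee^{-|W|/j}$, so their oscillation is zero. Theorem \ref{T1} gives one member for which, for all $j$ and all $T,T'\ge1$,
\[
\liminf_{n\to\infty}P(\hat s_n>T'\sigma_n)\ge Ee^{-|W|/j}-P(2j\mathsf e>T/T').
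\]
Let $T\to\infty$ and then $j\to\infty$. $\square$

\medskip

\textbf{Proof of Corollaries \ref{C2} and \ref{C3}.} Necessity in (i) is Theorem \ref{T1} with $\delta=0$. Sufficiency is Proposition \ref{upper} with $\Lambda_n=\max(1,l_n/\sigma_n)$.

For the lower bound in (ii), apply Theorem \ref{T1}, or Theorem \ref{T2}, with $T=c\delta^{-1/N}$. Choose $c$ so small that the error term is at most $(1-\alpha)/2$, and $\delta_0\le\alpha$ so small that $T\ge1$. For the upper bound, use Proposition \ref{upper} with $\alpha-\delta/2$ in place of $\alpha$ and with $\Lambda_n=\max\{1,(2C_N/\delta)^{1/N}\}$.

Condition (\ref{F}) with $n=1$ bounds $f$, and hence $n\sigma_n^2$, away from zero. So $h_n\to0$ and $nh_n\to\infty$ in the cases stated for $\hat m_n$.

Finally, suppose that $\sqrt n(\hat\mu_n-\mu)$ converged in distribution for every member of $\mathcal B_N$. The coverage of the intervals with endpoints $\hat\mu_n\pm\mathsf e/\sqrt n$ would then have a positive limit for each member. Since $P(\sqrt n\,|I_n|>T)=e^{-T/2}$, this contradicts Theorem \ref{T2} with $\delta=0$. $\square$

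\section{Applications to sequences with short and long memory}

\textbf{Example 1. Regularly varying spectra.} Suppose that $f(x)$ lies between two positive multiples of $\rho(1/|x|)$ for $0<|x|\le\pi$. Here either $\rho\equiv1$, or $\rho$ is positive, continuous and regularly varying at infinity with index in $(0,1)$. The Fej\'er formula and Karamata's theorem give
\[
n\sigma_n^2\le C\int_{-\pi}^\pi\frac{nf(x)}{1+n^2x^2}\,dx\le C'\rho(n).
\]
Potter's bounds give $\rho(1/|x|)\ge c\rho(n)\min\{1,(n|x|)^{-1}\}$. Hence (\ref{F}) holds, and $\sigma_n^2$ has order $\rho(n)/n$. In particular, Theorem \ref{T1} applies to uncorrelated sequences with known variance.

\bigskip

\textbf{Example 2. ARFIMA covariances.} Let $f(x)=(2\pi)^{-1}|1-e^{ix}|^{-2d}$ with $0\le d<1/2$. By Example 1 and Corollary \ref{C2}, exact intervals of length $O_P(l_n)$ exist on $\mathcal M_N(f)$ if and only if $n^{1/2-d}l_n\to\infty$. For random smoothing this means $h_n=o(n^{-2d})$.

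In their simulations with $d>0.1$, Longla and Peligrad use the boundary value $h_n=n^{-2d}$. No change of center or critical value that preserves the order of the length makes such intervals exact throughout $\mathcal M_N(f)$. For $d>0$ and a small tolerance $\delta$, Proposition \ref{upper} with $h_n$ of order $\delta^{2/N}n^{-2d}$ attains the optimal order of length, $\delta^{-1/N}n^{d-1/2}$.

\section{Conclusion and remarks}

Under (\ref{F}), the bandwidth condition (\ref{LP}) describes exactly which shrinking lengths are possible for exact intervals on $\mathcal M_N(f)$. Knowing more moments reduces the cost of approximate exactness from $\delta^{-1/2}$ to $\delta^{-1/N}$, but no finite number of moments permits exactness at length $O(\sigma_n)$. These bounds also cover data driven bandwidths, subsampling, the bootstrap and self-normalization.

The proof also has a consequence for testing. For exact intervals, (\ref{false}) shows that $P_{\mu_0,X}(\mu_0+t\sigma_n\in I_n)\to1-\alpha$ for all but countably many $t$. On that sequence, the associated tests have limiting power equal to their size at the scale $\sigma_n$.

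For $N\ge4$, mixing cannot be replaced by Rosenblatt's strong mixing. Indeed, $W_n^2$ is then uniformly integrable, and for strongly mixing stationary sequences with $n\sigma_n\to\infty$ this implies the central limit theorem for $\bar Y_n$ (Denker, 1986).

The unfavorable sequence in both theorems depends on the procedure. We have not determined the best constants in Corollary \ref{C2}, nor whether the upper limit in Theorem \ref{T2} can be replaced by a lower limit. We make no claim for spectral densities that violate (\ref{F}).

\section*{References}

{\small\parindent0pt\parskip3pt

Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bradley, R.C. (2010). A strictly stationary, ``causal,'' 5-tuplewise independent counterexample to the central limit theorem. \emph{ALEA} 7.

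Bradley, R.C. and Pruss, A.R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Process. Appl.} 119.

Denker, M. (1986). Uniform integrability and the central limit theorem for strongly mixing processes. In \emph{Dependence in Probability and Statistics}. Birkh\"auser.

Gray, R.M., Neuhoff, D.L. and Shields, P.C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.} 3.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23.

Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. \emph{J. Econometrics} 237.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

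Loh, I. (2024). Approximation with ergodic processes and testability. \emph{J. Appl. Probab.}

Longla, M. and Peligrad, M. (2018). New robust confidence intervals for the mean under dependence. arXiv:1801.00175.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. \emph{Proceedings of APPROX/RANDOM 2018}.

Ornstein, D.S. (1974). \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press.

Preinerstorfer, D. and P\"otscher, B.M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32.

Rosenthal, J.S. (2017). Simple confidence intervals for MCMC without CLTs. \emph{Electron. J. Stat.} 11.

Shields, P.C. (1996). \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society.

Weakley, L.M.N. (2012). A strictly stationary, $M$-tuplewise independent counterexample to the central limit theorem. arXiv:1210.4598.

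}

\end{document}
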